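# WHEN ONE-STEP REWEIGHTING IMPROVES THE RATE OF CONVERGENCE OF ESTIMATORS OF MULTIVARIATE LOCATION AND SCATTER

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the usual weights, a reweighted mean and covariance converge no faster than the initial estimators. We determine when other nonnegative weight functions with a finite cut-off do better, at elliptical distributions in fixed dimension $k$ with a positive smooth generator $h$. One step can square the initial error, up to a sampling error of order $n^{-1/2}$, if and only if $y^{k/2+1}h(y)$ decreases somewhere below the cut-off. Unimodal weight functions never achieve this. If the covariance is finite, every power of the initial error is attainable with a sufficiently large cut-off. For the normal distribution, and for Student distributions with more than two degrees of freedom, the critical cut-off for the $p$th power is the largest zero of a rescaled Laguerre or Jacobi polynomial. Finally, if $h$ is unknown, the weight function can be selected from a bounded Lipschitz class without asymptotic loss for location and shape, provided the class contains a suitable one.

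*Key words and phrases.* Reweighted estimators, rate of convergence, minimum volume ellipsoid, moment problem, Gauss quadrature.

## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ in $\mathbb R^k$ from an elliptical density

$$f(x)=|\Sigma|^{-1/2}h\big((x-\mu)^\top\Sigma^{-1}(x-\mu)\big),\tag{1.1}$$

and let $M_n$ and $V_n$ be affine equivariant robust estimators of $\mu$ and $\Sigma$. High breakdown estimators tend to be inaccurate. It is therefore customary to use them only to compute the squared distances $d_i^2=(X_i-M_n)^\top V_n^{-1}(X_i-M_n)$, and to report

$$T_n=\frac{\sum_i w(d_i^2)X_i}{\sum_i w(d_i^2)},\qquad C_n=\frac{\sum_i w(d_i^2)(X_i-T_n)(X_i-T_n)^\top}{\sum_i w(d_i^2)}.\tag{1.2}$$

Rousseeuw and Leroy (1987) combined hard rejection, $w=1_{[0,c]}$, with the minimum volume ellipsoid (MVE) estimator. The breakdown point of the MVE survives this step [Lopuhaä and Rousseeuw (1991)], but so does its rate of convergence, which is only $n^{1/3}$ [Davies (1992a)]. Indeed, Lopuhaä (1999) showed that the initial error enters $T_n$ and $C_n$ linearly, through two constants $c_2$ and $c_4$. These are positive for hard rejection and whenever $w'<0$. He and Portnoy (1992) had found the same phenomenon in regression.

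The known remedies change the procedure. One may take Newton steps [Bickel (1975), Davies (1992b)], iterate [Johansen and Nielsen (2013)] or solve a new trimmed minimization problem [Čížek (2013)]. One may also use adaptive weights that tend to 1 at the model [Agostinelli and Markatou (1998), Gervini and Yohai (2002), Gervini (2003)], so that there is no fixed cut-off.

The expansion in Lopuhaä (1999), however, holds for all weight functions of bounded variation, and nothing in it forces $c_2$ and $c_4$ to be positive. They vanish for $w\equiv1$, which is not robust. Can they also vanish, together with the terms of higher order, for a nonnegative $w$ that is zero beyond a fixed cut-off $c$? If so, how small can $c$ be? We have not found these questions in the literature.

Say that $w$ has *order $p$* if, in the population, it turns an initial error $\delta$ into an error $O(\delta^p)$. Such a weight function makes (1.2) asymptotically normal at rate $\sqrt n$ whenever the initial error is $o_P(n^{-1/(2p)})$, with a limit that does not depend on the initial estimators. We will assume that $h$ is positive and smooth, and show that order two is possible if and only if $y^{k/2+1}h(y)$ fails to be nondecreasing on $[0,c]$. It is impossible for unimodal $w$, and it is impossible for every $c$ at Student distributions with $\nu\le2$ degrees of freedom. On the other hand, if the covariance is finite, every order is possible for large $c$.

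For the normal distribution, and for Student distributions with $\nu>2$, we solve the problem for all $p$. Order $p$ is possible if and only if $c>\gamma_p$, where $\gamma_p$ is the largest zero of an explicit orthogonal polynomial. At the normal distribution,

$$\gamma_2=k+2,\qquad \gamma_3=k+2+\sqrt{2(k+2)},\qquad \gamma_4=k+4+\sqrt{2(k+4)}.\tag{1.3}$$

Thus at the normal model, for any $c>k+2$, a single step (1.2) can make the MVE $\sqrt n$ consistent and asymptotically normal while preserving its breakdown point. Suitable weights depend on $h$, but we will also show how to select them from the data.

Order $p$ is an instance of higher-order Neyman orthogonality [Mackey, Syrgkanis and Zadik (2018), Bonhomme, Jochmans, Newey and Weidner (2026)], with the initial estimator as nuisance parameter. In that literature one is free to add correction terms of either sign to an estimating equation. Here the only freedom is one nonnegative function on $[0,c]$, and this restriction produces the thresholds. The quadrature arguments that we use belong to the classical theory of moment spaces [Karlin and Studden (1966), Szegő (1975)]. Truncations of a normal distribution that preserve its first moments have been used for a different purpose by Diakonikolas, Kane, Pittas and Zarifis (2024).

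## 2. Definitions

The dimension $k\ge1$ is fixed, and the initial estimators are affine equivariant. Throughout the paper we assume:

(H) $h$ is positive and infinitely differentiable on $[0,\infty)$.

For $0<c<\infty$, let $\mathcal W_c$ be the class of functions that satisfy:

(W) $w\colon[0,\infty)\to[0,\infty)$ is left continuous and of bounded variation, vanishes on $(c,\infty)$ and is not zero almost everywhere.

By equivariance we take $(\mu,\Sigma)=(0,I)$ in all definitions and proofs. Write $P$ for the distribution of $X_1$ and $\|\cdot\|$ for the Euclidean norm. The variable $Y=\|X_1\|^2$ has density $a_ky^{k/2-1}h(y)$, where $a_k=\pi^{k/2}/\Gamma(k/2)$.

As in Lopuhaä (1999), we put $V=(I+A)^2$ with $A$ symmetric, and write $\theta=(m,A)$ and $d(x,\theta)=\|(I+A)^{-1}(x-m)\|$. Only $\|\theta\|\le1/2$ will matter. The initial estimators correspond to $\theta_n=(M_n,V_n^{1/2}-I)$. For a polynomial $g$, define

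$$\lambda_w(\theta;g)=\int w\big(d^2(x,\theta)\big)g(x)\,dP(x).$$

Let $\lambda_w(\theta)$ be the triple obtained from $g=1$, $x$, $xx^\top$, and let $\lambda_{w,n}(\theta)$ be its empirical version. With $F(a,t,G)=(t/a,\ G/a-tt^\top/a^2)$ we have $(T_n,C_n)=F(\lambda_{w,n}(\theta_n))$. The population version of reweighting is

$$R_w(\theta)=F(\lambda_w(\theta)).$$

By symmetry $\lambda_w(0)=(c_1,0,c_3I)$ and $R_w(0)=(0,\rho I)$, where

$$c_1=Ew(Y),\qquad c_3=E[w(Y)Y]/k,\qquad \rho=c_3/c_1.$$

**DEFINITION 2.1.** Let $p\ge1$ be an integer. The function $w$ has *order $p$* if $R_w(\theta)-R_w(0)=O(\|\theta\|^p)$ as $\theta\to0$. It has *exact order $p$* if in addition it does not have order $p+1$.

Our weight functions will not be monotone. We therefore record that the breakdown argument of Lopuhaä and Rousseeuw (1991) does not need monotonicity.

**LEMMA 2.1.** *Take $n$ points, no $k+1$ of which lie in a hyperplane, and consider all samples obtained by replacing at most $s<\lfloor(n-k+1)/2\rfloor$ of them. Suppose that over these samples $(M_n,V_n)$ stays in a compact set on which $V_n$ is positive definite, and that $d_i^2\le c'$ always holds for at least $\lfloor(n+k+1)/2\rfloor$ points. If $w\in\mathcal W_c$ is bounded away from zero on $[0,c']$, then $(T_n,C_n)$ also stays in such a compact set.*

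**PROOF.** The points with positive weight lie in a fixed bounded set, so $T_n$ and $C_n$ are bounded. A set $J$ of $k+1$ original points satisfies $d_i^2\le c'$. Hence $C_n$ dominates a fixed positive multiple of $\sum_{i\in J}(x_i-T_n)(x_i-T_n)^\top$, and therefore of the sample covariance of $J$. There are finitely many such covariance matrices, all positive definite. □

The covering condition holds by definition for the MVE based on $\lfloor(n+k+1)/2\rfloor$ points. When the MVE is scaled for consistency, $c'$ is the median of $Y$, which is less than $k$ at the normal model.

## 3. Expansions of $\lambda_w$

Let $U$ be uniform on the unit sphere and put $\xi=m+\sqrt y\,(I+A)U$. A change of variables gives

$$\lambda_w(\theta;g)=\int L(\theta,y;g)\,\omega(dy),\qquad L(\theta,y;g)=a_k|I+A|\,E\big[g(\xi)h(\|\xi\|^2)\big],\tag{3.1}$$

where $\omega(dy)=w(y)y^{k/2-1}dy$. All $\theta$-derivatives of $L$ are jointly continuous in $(\theta,y)$. Hence $R_w$ is smooth and every $w$ has order one. We use (3.1) also to define $\lambda_\omega$, $R_\omega$ and the order of an arbitrary nonzero finite measure $\omega$ on $[0,c]$.

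For $p\ge2$, let $\mathcal N_p$ be the space of functions of $y\ge0$ spanned by the partial derivatives of $L(\cdot,y;g)$ at $\theta=0$ of orders $1,\dots,p-1$, for $\deg g\le2$. It is finite dimensional. Although $R_\omega$ is nonlinear in $\omega$, having order $p$ turns out to be a linear condition.

**LEMMA 3.1.** *Let $p\ge2$. The measure $\omega$ has order $p$ if and only if $\lambda_\omega(\theta)-\lambda_\omega(0)=O(\|\theta\|^p)$, that is, if and only if $\int v\,d\omega=0$ for all $v\in\mathcal N_p$.*

**PROOF.** Sufficiency is clear. Suppose that $\omega$ has order $p$. It is not concentrated at 0, since the location component of $R_\omega(\theta)$ would then be $m$. Hence $\rho>0$. Write $\lambda(g)$ for $\lambda_\omega(\theta;g)$. By assumption,

$$\lambda(x)=O(\|\theta\|^p),\qquad \lambda(xx^\top)-\rho\lambda(1)I=O(\|\theta\|^p).\tag{3.2}$$

By smoothness, the first derivatives of these functions are $O(\|\theta\|^{p-1})$.

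Use the coordinates $(m,V^{-1})$, and let $e_i$ be the standard basis vectors. Let $D_i$ be differentiation in $m$ in the direction $-Ve_i/2$, and let $D_{ij}$ be differentiation in $V^{-1}$ in the direction $(e_ie_j^\top+e_je_i^\top)/2$. These directions span the parameter space, and

$$D_id^2=x_i-m_i,\qquad D_{ij}d^2=(x_i-m_i)(x_j-m_j).\tag{3.3}$$

For smooth $w$ with compact support it follows that

$$D_{ij}\lambda(g)=D_i\lambda(x_jg)-m_jD_i\lambda(g).\tag{3.4}$$

Since $w$ is arbitrary, (3.4) holds for $L(\cdot,y;\cdot)$ at each $y$, and hence for every $\omega$.

Taking $g=x_1$ and $j=1$ gives $D_i\lambda(x_1^2)=O(\|\theta\|^{p-1})$. By (3.2) and $\rho>0$, the same bound holds for $D_i\lambda(1)$. Taking $g=1$ now gives this bound for $D_{ij}\lambda(1)$. Thus $\lambda(1)$ is constant up to $O(\|\theta\|^p)$, and by (3.2) so is the whole triple. □

**LEMMA 3.2.** *Let $p\ge2$.*

(i) *Each $v\in\mathcal N_p$ is a linear combination of the functions $y^ih^{(j)}(y)$, with $0\le j\le p-1$ and $0\le i\le j+1$.*

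(ii) *$\mathcal N_p$ contains the derivatives of orders $1,\dots,p-1$ at $s=1$ of*

$$s\mapsto s^{k/2}h(sy)\quad\text{and}\quad s\mapsto s^{k/2+1}y\,h(sy).\tag{3.5}$$

*The two first derivatives span $\mathcal N_2$.*

(iii) *Fix a smooth $\chi\colon[0,\infty)\to[0,1]$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. For each $v\in\mathcal N_p$ there is a constant $\kappa$ such that*

$$\Big|\int_0^\infty\chi(y/t)v(y)y^{k/2-1}dy\Big|\le\kappa\,t\,P(Y>t),\qquad t\ge1.$$

**PROOF.** (i) Put $z=\sqrt y\,U$. A $\theta$-derivative of order at most $p-1$ of $|I+A|g(\xi)h(\|\xi\|^2)$, taken at $\theta=0$, has the form $\sum_{j\le p-1}g_j(z)h^{(j)}(y)$, where $g_j$ is a polynomial of degree at most $2j+2$. Averaging $g_j$ over the sphere gives a polynomial in $y$ of degree at most $j+1$.

(ii) Up to the factor $a_k$, the functions (3.5) are $L(\theta,y;1)$ and $L(\theta,y;\|x\|^2)$ at $m=0$, $V=sI$. This proves the first claim.

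For smooth $w$, (3.3) shows that the first derivatives of $\lambda_w$ at 0 are combinations of $E[w'(Y)g(X_1)]$, with $g$ a monomial of degree $1,\dots,4$. By symmetry they are fixed combinations of $E[w'(Y)Y]$ and $E[w'(Y)Y^2]$, so that $\dim\mathcal N_2\le2$. The first derivatives of (3.5) are linearly independent, since one is nonzero at $y=0$ and the other has a simple zero there.

(iii) The integral is a fixed combination of derivatives of $\lambda_w$ at 0, for $w=\chi(\cdot/t)$. It therefore equals

$$\sum_{j=1}^{p-1}t^{-j}E\big[\chi^{(j)}(Y/t)\,g_j(X_1)\big],$$

with fixed polynomials $g_j$ of degree at most $2j+2$. Only $t<Y<2t$ contributes, and there $g_j(X_1)=O(t^{j+1})$. □

We will also need an elementary lower bound. Let $G$ be a smooth map on $\{\|\theta\|\le1/2\}$, and let $a_p(G)$ be the largest absolute value of the partial derivatives of its components at 0 of orders $1,\dots,p$. Taylor's formula and the equivalence of norms on polynomials of degree at most $p$ give

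$$\sup_{\|\theta\|\le\delta}\|G(\theta)-G(0)\|\ge\eta\,a_p(G)\,\delta^p-\kappa\,\delta^{p+1},\qquad \delta\le1/2.\tag{3.6}$$

Here $\eta>0$ depends only on $k$ and $p$, and $\kappa$ is uniform over maps whose derivatives of order $p+1$ are uniformly bounded.

## 4. Expansion of $T_n$ and $C_n$

The next lemma is a version of Lemma 4.1 in Lopuhaä (1999), with a rate and with uniformity in $w$. Both are needed in Section 7.

**LEMMA 4.1.** *Let $r_n\to0$ with $r_n\ge n^{-1/2}$. Uniformly over $\|\theta\|\le r_n$ and over $w\in\mathcal W_c$ with total variation at most $K$,*

$$(\lambda_{w,n}-\lambda_w)(\theta)-(\lambda_{w,n}-\lambda_w)(0)=O_P\Big(\sqrt{r_n\log(1/r_n)/n}\Big).$$

**PROOF.** We can write $w(y)=\int1\{y\le t\}\,\zeta(dt)$, where $\zeta$ is a signed measure on $[0,c]$ of total variation at most $K$. It thus suffices to consider the functions

$$\phi(x)=\big(1\{d^2(x,\theta)\le t\}-1\{\|x\|^2\le t\}\big)g(x),\qquad \|\theta\|\le r_n,\quad 0\le t\le c,$$

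with $g$ a fixed monomial. They vanish outside a fixed ball and are bounded by a constant $B$. On that ball $d(x,\theta)$ is Lipschitz in $\theta$. Moreover, the density of $d(X_1,\theta)$ is bounded on bounded sets, uniformly in $\theta$. Hence $E\phi^2(X_1)<\delta^2$, with $\delta^2$ a multiple of $r_n$. A grid of mesh $\varepsilon^2$ in $(\theta,\sqrt t)$ shows that the $L_2(P)$ bracketing numbers are polynomial in $1/\varepsilon$.

Lemma 19.36 in van der Vaart (1998) bounds the expected supremum of the empirical process over such a class by a multiple of $J\{1+JB/(\delta^2\sqrt n)\}$, where $J$ is the bracketing integral up to $\delta$. Here $J=O(\sqrt{r_n\log(1/r_n)})$, and the factor in braces is bounded. □

**THEOREM 4.1.** *Let $w\in\mathcal W_c$ and $\theta_n=o_P(1)$. Then*

$$(T_n,C_n)=R_w(\theta_n)+\frac1{nc_1}\sum_{i=1}^nw(\|X_i\|^2)\big(X_i,\ X_iX_i^\top-\rho I\big)+o_P(n^{-1/2}).$$

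**PROOF.** Choose $r_n$ as in Lemma 4.1 such that $P(\|\theta_n\|\le r_n)\to1$. Then

$$\lambda_{w,n}(\theta_n)=\lambda_w(\theta_n)+(\lambda_{w,n}-\lambda_w)(0)+o_P(n^{-1/2}),$$

and the middle term is $O_P(n^{-1/2})$. Expand $F$ around $\lambda_w(\theta_n)$. Its derivative there converges to its derivative at $(c_1,0,c_3I)$, which is $(a,t,G)\mapsto(t,G-\rho aI)/c_1$. □

**REMARK 4.1.** The term $-\rho aI$ comes from the denominator in (1.2). It contributes a multiple of $I$ that is missing from the expansion of $C_n$ in Theorem 4.1 of Lopuhaä (1999). Location and shape are not affected.

**COROLLARY 4.1.** *In the model (1.1), let $w\in\mathcal W_c$ have order $p$, and suppose that $(M_n-\mu,V_n-\Sigma)=O_P(\delta_n)$, where $\delta_n\to0$. Then*

$$(T_n-\mu,\ C_n/\rho-\Sigma)=O_P(\delta_n^p+n^{-1/2}).$$

(i) *If $\sqrt n\,\delta_n^p\to0$, then $\sqrt n(T_n-\mu)$ and $\sqrt n\,\mathrm{vec}(C_n/\rho-\Sigma)$ converge jointly to independent centered normal vectors. Their covariance matrices are $\alpha\Sigma$ and $\sigma_1(I+D_{k,k})(\Sigma\otimes\Sigma)+\sigma_2\mathrm{vec}(\Sigma)\mathrm{vec}(\Sigma)^\top$, where $D_{k,k}$ is the commutation matrix and*

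$$\alpha=\frac{E[w^2(Y)Y]}{kc_1^2},\qquad \sigma_1=\frac{E[w^2(Y)Y^2]}{k(k+2)c_3^2},\qquad \sigma_2=\frac{E[w^2(Y)(Y-k\rho)^2]}{k^2c_3^2}-\frac{2\sigma_1}k.$$

(ii) *Suppose that $w$ has exact order $p$, that $\sqrt n\,\delta_n^p\to\infty$ and that $\delta_n^{-1}(M_n-\mu,V_n-\Sigma)$ has an absolutely continuous limit law. Then $\delta_n^{-p}(T_n-\mu,C_n/\rho-\Sigma)$ converges in distribution to a limit that is almost surely nonzero.*

**PROOF.** The bound is immediate from Theorem 4.1. Part (i) follows from the central limit theorem and the second and fourth moments of $U$; the cross covariances vanish by symmetry. In part (ii), the Taylor term of degree $p$ of $R_w$ dominates. It is a nonzero polynomial, so its zero set has Lebesgue measure zero. □

At the normal model, the sample mean and covariance of the first $\lfloor n^{2\tau}\rfloor$ observations satisfy the assumptions on the initial estimators in (ii), for $\delta_n=n^{-\tau}$ and $0<\tau<1/(2p)$.

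## 5. Weight functions of higher order

By Lemma 3.1 we must find a nonnegative function orthogonal to $\mathcal N_p$. We use the familiar device of exponential tilting [see Csiszár (1975)].

**LEMMA 5.1.** *Suppose that every $v\in\mathcal N_p$ that is nonnegative on $[0,c]$ vanishes there. Then $\mathcal W_c$ contains a function of order $p$ that is positive and smooth on $[0,c]$.*

**PROOF.** Restrict $\mathcal N_p$ to $[0,c]$. Each nonzero element is positive somewhere, so the convex function $v\mapsto\int_0^ce^{v(y)}y^{k/2-1}dy$ tends to infinity along every ray. It therefore has a minimizer $v_0$. Differentiation gives $\int_0^ce^{v_0}v\,y^{k/2-1}dy=0$ for all $v\in\mathcal N_p$. Take $w=e^{v_0}1_{[0,c]}$. □

For order two there is an explicit answer for every $h$. With $\inf\emptyset=\infty$, define

$$q(y)=y^{k/2}h(y),\qquad \gamma_2=\inf\{y>0\colon (yq(y))'<0\}.\tag{5.1}$$

**THEOREM 5.1.** *Let $h$ satisfy* (H).

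(i) *$\mathcal W_c$ contains a function of order two if and only if $c>\gamma_2$. In that case it can be chosen positive and smooth on $[0,c]$.*

(ii) *If $w\in\mathcal W_c$ is nondecreasing on $[0,y_0)$ and nonincreasing on $(y_0,\infty)$, for some $y_0\ge0$, then $w$ has exact order one.*

**PROOF.** By Lemmas 3.1 and 3.2(ii), $w$ has order two if and only if

$$\int_0^cw\,q'\,dy=0\quad\text{and}\quad\int_0^cw\,(yq)'\,dy=0.\tag{5.2}$$

Up to positive factors, these integrals are the constants $c_2$ and $c_4$ of Lopuhaä (1999).

(i) If $c\le\gamma_2$, then $(yq)'\ge0$ on $[0,c]$. The second equation in (5.2) forces $(yq)'=0$ almost everywhere on $\{w>0\}$. There $q'=-q/y<0$, which contradicts the first equation.

Now let $c>\gamma_2$. By Lemma 5.1 it suffices to show that $G(y)=(s+ty)q(y)$ cannot be nondecreasing on $[0,c]$ unless $s=t=0$. Suppose otherwise. Since $G(0)=0$, we have $G\ge0$. Hence $s\ge0$, and $s+ty>0$ on $(0,c)$. It follows that $y/(s+ty)$ is positive and nondecreasing on $(0,c)$. Then $yq(y)=G(y)\,y/(s+ty)$ is nondecreasing on $(0,c)$, contrary to $c>\gamma_2$.

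(ii) If (5.2) holds, partial integration gives $\int q\,dw=\int yq\,dw=0$, with both integrals over $(0,\infty)$. The nonnegative measure $(y_0-y)q(y)\,dw(y)$ then has mass zero, so $dw$ is concentrated at $y_0$. Now $\int q\,dw=0$ gives $dw=0$ on $(0,\infty)$. Thus $w=0$ almost everywhere, contrary to (W). □

Part (ii) extends the negative result of Lopuhaä (1999) to all unimodal weight functions in $\mathcal W_c$, including the biflat weights of Rocke (1996). To have order two, a weight function must fall, rise and fall again.

For the Student distribution, $h(y)$ is proportional to $(1+y/\nu)^{-(k+\nu)/2}$, and (5.1) gives

$$\gamma_2=\frac{\nu(k+2)}{\nu-2}\quad\text{if }\nu>2,\qquad\gamma_2=\infty\quad\text{if }\nu\le2.\tag{5.3}$$

The next theorem shows that only heavy tails can rule out a given order for all cut-offs.

**THEOREM 5.2.** *Let $h$ satisfy* (H) *and suppose that $\liminf_{t\to\infty}t\,P(Y>t)=0$, which holds if the covariance is finite. Then for every $p\ge2$ and all sufficiently large $c$, $\mathcal W_c$ contains a function of order $p$ that is positive and smooth on $[0,c]$.*

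**PROOF.** If $v\in\mathcal N_p$ is nonnegative on $[0,\infty)$, Lemma 3.2(iii) gives $\int_0^tv\,y^{k/2-1}dy\le\kappa\,t\,P(Y>t)$ for all $t\ge1$. Hence $v=0$. Let $S$ be the unit sphere of any norm on $\mathcal N_p$. The compact sets $\{v\in S\colon v\ge0\text{ on }[0,c]\}$ decrease to the empty set as $c\to\infty$, so they are empty for large $c$. Apply Lemma 5.1. □

The tail condition cannot be weakened to boundedness of $t\,P(Y>t)$. The Student distribution with $\nu=2$ has that property, and by (5.3) it does not even admit order two.

## 6. The normal and Student models

In this section

$$\frac{h'(y)}{h(y)}=-\frac{1+kb}{2(1+by)},\qquad 0\le b<\tfrac12.\tag{6.1}$$

The value $b=0$ gives the normal model, and $b=1/\nu$ gives the Student model with $\nu>2$. Let $Q_p$ be the probability measure on $(0,\infty)$ with density proportional to

$$y^{k/2-1}h(y)(1+by)^{1-p}.$$

Its moments up to order $p$ are finite. For $b=0$ it is the $\chi^2_k$ distribution.

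For $p\ge2$, write $p+1=2j+e$ with $e\in\{0,1\}$. Let $\ell_p$ be the monic polynomial of degree $j$ that is orthogonal to all polynomials of lower degree with respect to $y^eQ_p(dy)$. Its zeros are simple and positive. Denote the largest by $\gamma_p$. By the hypergeometric forms of the Laguerre ($b=0$) and Jacobi ($b>0$) polynomials, $\ell_p(y)$ is proportional to

$$\sum_{i=0}^j\binom ji(-y)^i\prod_{l=0}^{i-1}\frac{1+2b(j-2-l)}{k+2e+2l}.$$

This gives (1.3), and for $p=2$ it agrees with (5.1).

**THEOREM 6.1.** *Let $h$ satisfy* (6.1) *and let $p\ge2$.*

(i) *A function $w\in\mathcal W_c$ has order $p$ if and only if*

$$\frac{\int y^iw(y)\,dQ_p(y)}{\int w(y)\,dQ_p(y)}=\int y^i\,dQ_p(y),\qquad i=1,\dots,p.\tag{6.2}$$

(ii) *Such a function exists if and only if $c>\gamma_p$. In that case it can be chosen positive and smooth on $[0,c]$.*

(iii) *If $c>\gamma_p$, it can also be chosen to be the indicator of a union of at most $\lfloor p/2\rfloor+1$ intervals.*

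**PROOF.** (i) Let $\mathcal P_p$ be the space of polynomials in $y$ of degree at most $p$. We claim that

$$\mathcal N_p=\Big\{h(y)(1+by)^{1-p}u(y)\colon\ u\in\mathcal P_p,\ \int u\,dQ_p=0\Big\}.\tag{6.3}$$

By (6.1), $h^{(i)}$ is a nonzero multiple of $h(y)(1+by)^{-i}$. Lemma 3.2(i) therefore shows that each $v\in\mathcal N_p$ has the form $h(y)(1+by)^{1-p}u(y)$ with $u\in\mathcal P_p$. Since $EY<\infty$, Lemma 3.2(iii) and dominated convergence give $\int u\,dQ_p=0$.

The right-hand side of (6.3) has dimension $p$, so it remains to find $p$ linearly independent elements of $\mathcal N_p$. For $r=1,\dots,p-1$, the $r$th derivative of the second function in (3.5) equals $y^{r+1}h^{(r)}(y)$ plus a combination of the $y^{i+1}h^{(i)}(y)$ with $i<r$. Because $y^{i+1}h^{(i)}(y)$ has a zero of exact multiplicity $i+1$ at 0, these $p-1$ derivatives are linearly independent. They all vanish at $y=0$, whereas the first derivative of the first function in (3.5) does not. This proves (6.3).

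By Lemma 3.1, a measure $\omega$ thus has order $p$ if and only if the probability measure $\tilde\omega$ proportional to $h(y)(1+by)^{1-p}\omega(dy)$ has the same first $p$ moments as $Q_p$. This includes (i).

(ii) The polynomial $u_0(y)=y^e\ell_p^2(y)/(\gamma_p-y)^2$ has degree $p-1$ and is nonnegative on $[0,\infty)$. By orthogonality, $\int(\gamma_p-y)u_0\,dQ_p=0$. If a measure $\omega$ on $[0,c]$ has order $p$, it follows that

$$\int(\gamma_p-y)u_0\,d\tilde\omega=0\quad\text{and}\quad\int u_0\,d\tilde\omega>0.\tag{6.4}$$

This is impossible if $c<\gamma_p$. If $c=\gamma_p$, it requires an atom at $\gamma_p$, so that $\omega$ cannot come from a function in $\mathcal W_c$.

Conversely, let $c>\gamma_p$, and let $y_1,\dots,y_{j+e}$ be the zeros of $y^e\ell_p(y)$. Dividing $u\in\mathcal P_p$ by $y^e\ell_p$ leaves a quotient of degree at most $j-1$. Orthogonality and interpolation of the remainder give the Gauss formula ($e=0$) or the Gauss–Radau formula ($e=1$),

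$$\int u\,dQ_p=\sum_i\beta_i\,u(y_i),\qquad u\in\mathcal P_p.$$

All $\beta_i$ are positive. To see this, insert $y^e\ell_p^2/(y-y_i)^2$ for a positive node, and $\ell_p^2$ for the node 0.

Suppose that $u\ge0$ on $[0,c]$ and $\int u\,dQ_p=0$. Then $u$ vanishes at every node. The $j$ positive nodes lie in $(0,c)$, so they are at least double zeros. Thus $u$ has $2j+e=p+1$ zeros, and $u=0$. By (6.3), Lemma 5.1 applies.

(iii) Scale the function from (ii) to obtain $w_0$ with $\varepsilon\le w_0\le1-\varepsilon$ on $[0,c]$, for some $\varepsilon>0$. For $u\in\mathcal P_p$, put $\bar u(y)=u(y)-y^{p+1}$ and consider

$$\int_0^c\big\{\max(\bar u,0)-w_0\bar u\big\}\,dQ_p.$$

This function of $u$ is at least $\varepsilon\int_0^c|\bar u|\,dQ_p$, so it has a minimizer. It is differentiable because $\bar u$ has finitely many zeros. At the minimizer,

$$\int_0^c\big(1\{\bar u>0\}-w_0\big)y^i\,dQ_p=0,\qquad i=0,\dots,p.$$

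Hence the left continuous version of the indicator of $\{\bar u>0\}\cap[0,c]$ satisfies (6.2). Since $\bar u$ has degree $p+1$, this set consists of at most $\lfloor p/2\rfloor+1$ intervals. □

By (iii), the rate can be improved by the ordinary mean and covariance of a subsample. For $p=2$ one keeps the observations in two ellipsoidal shells. Lemma 2.1, however, need not apply to such weights.

The next theorem shows that the thresholds cannot be circumvented by weight functions that nearly satisfy (6.2), even if they are tuned to the size of the initial error. Put $\gamma_1=0$.

**THEOREM 6.2.** *Let $h$ satisfy* (6.1), *let $p\ge1$ and let $\gamma_p<c<\gamma_{p+1}$. There are constants $0<\kappa_1<\kappa_2<\infty$ such that, for all small $\delta>0$,*

$$\kappa_1\delta^p\le\inf_{w\in\mathcal W_c}\ \sup_{\|\theta\|\le\delta}\|R_w(\theta)-R_w(0)\|\le\kappa_2\delta^p.$$

**PROOF.** For the upper bound take any $w$ of order $p$. For the lower bound, normalize $\omega$ to be a probability measure on $[0,c]$. These measures form a weakly compact set. By (3.1) and (H), $\lambda_\omega(\theta;1)$ is bounded away from zero on this set, and the derivatives of $R_\omega$ of any fixed order are uniformly bounded and weakly continuous in $\omega$. By (6.4), with $p+1$ in place of $p$, no such measure has order $p+1$. Hence $a_p(R_\omega)$ is positive, and by compactness it is bounded away from zero. Apply (3.6). □

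**REMARK 6.1.** The largest zero of a Laguerre polynomial of degree $j$ is asymptotic to $4j$ [Szegő (1975), Chapter VI]. At the normal model this gives $\gamma_p\sim4p$ as $p\to\infty$, so that no weight function with a finite cut-off has every order. The thresholds concern a single step. By Corollary 4.1, $r$ steps with a weight function of order two, each followed by division of $C_n$ by $\rho$, leave an error $O_P(\delta_n^{2^r}+n^{-1/2})$.

## 7. Reweighting when $h$ is unknown

Lemma 3.1 suggests choosing a weight function for which the weighted sums hardly change when the initial estimators are perturbed. This does not require an estimate of $h$.

Fix $c$, $K>1$ and $p\ge2$, and put $r_n=n^{-\beta}$, where $1/(2p)<\beta\le1/(2p-2)$. Let $\mathcal K$ consist of the $w\in\mathcal W_c$ that, on $[0,c]$, satisfy $1\le w\le K$ and have Lipschitz constant at most $K$. This class is convex and compact in the supremum norm. With $Z_i=V_n^{-1/2}(X_i-M_n)$, define

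$$\alpha_n(w)=\frac{n\sum_iw^2(d_i^2)\,d_i^2}{k\{\sum_iw(d_i^2)\}^2},$$

$$\Omega_n(w)=\sup_{\|\vartheta\|\le r_n}\Big\|\frac1n\sum_{i=1}^n\big\{w(d^2(Z_i,\vartheta))-w(d_i^2)\big\}\big(1,Z_i,Z_iZ_i^\top\big)\Big\|.$$

Let $\hat w$ be a measurable minimizer over $\mathcal K$ of

$$\alpha_n(w)+\sqrt n\,(\log n)\,\Omega_n(w).\tag{7.1}$$

An affine transformation of the data changes the $Z_i$ by a common orthogonal matrix and leaves (7.1) unchanged. We break ties by a rule that depends on (7.1) only, so that (1.2) with $w=\hat w$ is affine equivariant. If $c\ge c'$, the proof of Lemma 2.1 also applies to $\hat w$.

Below, $\alpha(w)$, $\rho(w)$ and $c_1(w)$ show the dependence of the earlier constants on $w$.

**THEOREM 7.1.** *In the model (1.1), let $h$ satisfy* (H) *and let $(M_n-\mu,V_n-\Sigma)=o_P(r_n)$. Suppose that the set $\mathcal K_p$ of functions of order $p$ in $\mathcal K$ is nonempty. Then $\alpha(w)$ has a minimizer $w_*$ over $\mathcal K_p$, unique up to a constant factor. If $T_n$ and $C_n$ are computed with $\hat w$, then*

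$$\sqrt n\,\big(T_n-\mu,\ C_n/\rho(\hat w)-\Sigma\big)$$

*has the limit law of Corollary 4.1*(i) *with $w=w_*$. In particular, $T_n$ and the shape matrix $C_n/|C_n|^{1/k}$ have the same limit law as if $w_*$ were known.*

By Theorems 5.1 and 5.2, $\mathcal K_p$ is nonempty for large $K$ if $p=2$ and $c>\gamma_2$, or if the covariance is finite and $c$ is large. Any initial rate $n^\tau$ with $\tau>0$ is covered by a suitable choice of $p$ and $\beta$.

**PROOF.** By Lemma 3.1, $\mathcal K_p$ is compact and convex. The set $\{w/c_1(w)\colon w\in\mathcal K_p\}$ is then also compact and convex. On it $\alpha(w)=E[w^2(Y)Y]/k$ is strictly convex, which proves the first claim.

Put $\varepsilon_n=1/(\sqrt n\log n)$ and

$$\Delta_n(w,r)=\sup_{\|\theta\|\le r}\|\lambda_{w,n}(\theta)-\lambda_{w,n}(0)\|,$$

and define $\Delta(w,r)$ in the same way from $\lambda_w$. By Lemma 4.1,

$$\sup_{w\in\mathcal K}\ \sup_{r\le2r_n}|\Delta_n(w,r)-\Delta(w,r)|=o_P(\varepsilon_n).\tag{7.2}$$

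Lemma 4.1, applied to $w$ and $w^2$, together with the law of large numbers and the compactness of $\mathcal K$, also gives $\sup_{\mathcal K}|\alpha_n-\alpha|=o_P(1)$.

Next we compare $\Omega_n$ with $\Delta_n$. For $\vartheta=(m,A)$ and $B_n=V_n^{1/2}$, we have $d(Z_i,\vartheta)=d(X_i,\varphi_n(\vartheta))$, where

$$\varphi_n(\vartheta)=\big(M_n+B_nm,\ \{B_n(I+A)^2B_n\}^{1/2}-I\big).$$

Near 0, both $\varphi_n$ and its inverse differ from the identity by $O(\|\theta_n\|)=o_P(r_n)$. Hence, with probability tending to one, the image of the ball of radius $r_n$ lies between the balls of radii $r_n/2$ and $2r_n$. Moreover, $(1,Z_i,Z_iZ_i^\top)$ is the image of $(1,X_i,X_iX_i^\top)$ under a linear map that tends to the identity. With probability tending to one it follows that

$$\tfrac13\Delta_n(w,r_n/2)\le\Omega_n(w)\le3\Delta_n(w,2r_n)\quad\text{for all }w\in\mathcal K.\tag{7.3}$$

By Lemma 3.1, $\Delta(w_*,2r_n)=O(r_n^p)=o(\varepsilon_n)$, so that $\Omega_n(w_*)=o_P(\varepsilon_n)$. Comparing $\hat w$ with $w_*$ in (7.1) gives

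$$\alpha(\hat w)+\Omega_n(\hat w)/\varepsilon_n\le\alpha(w_*)+o_P(1).\tag{7.4}$$

By (7.2) and (7.3), both $\Delta_n(\hat w,r_n/2)$ and $\Delta(\hat w,r_n/2)$ are therefore $O_P(\varepsilon_n)$. The first bound yields

$$\lambda_{\hat w,n}(\theta_n)=\lambda_{\hat w,n}(0)+o_P(n^{-1/2}).\tag{7.5}$$

The second, with (3.6) and $r_n^{p-1}\ge n^{-1/2}$, yields

$$a_{p-1}(\lambda_{\hat w})=O_P(\varepsilon_nr_n^{1-p}+r_n)=o_P(1).$$

The function $w\mapsto a_{p-1}(\lambda_w)$ is continuous on $\mathcal K$ and vanishes exactly on $\mathcal K_p$. By compactness, (7.4) and uniqueness, $\bar w=\hat w/c_1(\hat w)$ converges uniformly, in probability, to $\bar w_*=w_*/c_1(w_*)$.

Finally, for a monomial $g$, the functions $w(\|x\|^2)g(x)$ with $w$ in a bounded Lipschitz class on $[0,c]$ have bracketing entropy $O(1/\varepsilon)$, and so form a Donsker class. Asymptotic equicontinuity [van der Vaart (1998), Theorem 19.5 and Lemma 19.24] and (7.5) give

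$$\lambda_{\bar w,n}(\theta_n)=\big(1,0,\rho(\hat w)I\big)+(\lambda_{\bar w_*,n}-\lambda_{\bar w_*})(0)+o_P(n^{-1/2}).$$

Since $\rho(\hat w)\to\rho(w_*)$ in probability, the result follows by expanding $F$ as in the proof of Theorem 4.1. □

## 8. Comparison with hard rejection

At the normal model, (6.2) says that the weighted squared distances must have the first $p$ moments of $\chi_k^2$. In particular $\rho=1$, so that, unlike hard rejection, these weights need no consistency factor. Table 1 compares the thresholds with the customary cut-off, the 0.975 quantile of $\chi^2_k$. In each dimension shown, that cut-off already permits order two, which suffices for the MVE.

TABLE 1. *Critical cut-offs at the normal model*

| $k$ | $\gamma_2$ | $\gamma_3$ | $\gamma_4$ | $\chi^2_{k,0.975}$ |
|---|---|---|---|---|
| 1 | 3 | 5.45 | 8.16 | 5.02 |
| 2 | 4 | 6.83 | 9.46 | 7.38 |
| 5 | 7 | 10.74 | 13.24 | 12.83 |
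| 10 | 12 | 16.90 | 19.29 | 20.48 |

Every order is compatible with normal efficiency arbitrarily close to one. Let $Q$ be the $\chi^2_k$ distribution, and let $u_c\in\mathcal P_p$ solve the linear equations

$$\int_0^cu_c(y)\,y^i\,dQ(y)=\int_c^\infty y^i\,dQ(y),\qquad i=0,\dots,p.$$

As $c\to\infty$, the matrix of this system has a nonsingular limit and the right-hand side is exponentially small. Hence $\sup_{[0,c]}|u_c|\to0$. For large $c$, the function $w=(1+u_c)1_{[0,c]}$ is therefore positive on $[0,c]$ and satisfies (6.2). Its constants $(\alpha,\sigma_1,\sigma_2)$ tend to $(1,1,0)$, the values for the sample mean and covariance.

For example, $k=p=2$ and $c=12$ give, after rounding,

$$w(y)=1.0394-0.0497\,y+0.0081\,y^2,\qquad 0\le y\le12.$$

Hard rejection at this cut-off leaves the MVE at rate $n^{1/3}$. The quadratic weight function retains the same observations and preserves the breakdown point, but gives rate $\sqrt n$, with $\alpha\approx1.03$ and $\sigma_1\approx1.08$.

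The price is a large weight just inside the cut-off. In this example the location summand $w(\|x\|^2)x/c_1$ of Theorem 4.1 has maximal norm about 5.6. Lopuhaä (1999) reports a gross-error sensitivity of 1.861 for a $\tau$-estimator with $\alpha=1.104$. We do not claim that weights of higher order compete with such estimators in local robustness.

## REFERENCES

AGOSTINELLI, C. and MARKATOU, M. (1998). A one-step robust estimator for regression based on the weighted likelihood reweighting scheme. *Statist. Probab. Lett.* **37** 341–350.

BICKEL, P. J. (1975). One-step Huber estimates in the linear model. *J. Amer. Statist. Assoc.* **70** 428–434.

BONHOMME, S., JOCHMANS, K., NEWEY, W. K. and WEIDNER, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

ČÍŽEK, P. (2013). Reweighted least trimmed squares: an alternative to one-step estimators. *TEST* **22** 514–533.

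CSISZÁR, I. (1975). *I*-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **3** 146–158.

DAVIES, P. L. (1992a). The asymptotics of Rousseeuw's minimum volume ellipsoid estimator. *Ann. Statist.* **20** 1828–1843.

DAVIES, P. L. (1992b). An efficient Fréchet differentiable high breakdown multivariate location and dispersion estimator. *J. Multivariate Anal.* **40** 311–327.

DIAKONIKOLAS, I., KANE, D. M., PITTAS, T. and ZARIFIS, N. (2024). Statistical query lower bounds for learning truncated Gaussians. In *Proceedings of the 37th Conference on Learning Theory*.

GERVINI, D. (2003). A robust and efficient adaptive reweighted estimator of multivariate location and scatter. *J. Multivariate Anal.* **84** 116–144.

GERVINI, D. and YOHAI, V. J. (2002). A class of robust and fully efficient regression estimators. *Ann. Statist.* **30** 583–616.

HE, X. and PORTNOY, S. (1992). Reweighted LS estimators converge at the same rate as the initial estimator. *Ann. Statist.* **20** 2161–2167.

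JOHANSEN, S. and NIELSEN, B. (2013). Outlier detection in regression using an iterated one-step approximation to the Huber-skip estimator. *Econometrics* **1** 53–70.

KARLIN, S. and STUDDEN, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, New York.

LOPUHAÄ, H. P. (1999). Asymptotics of reweighted estimators of multivariate location and scatter. *Ann. Statist.* **27** 1638–1665.

LOPUHAÄ, H. P. and ROUSSEEUW, P. J. (1991). Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. *Ann. Statist.* **19** 229–248.

MACKEY, L., SYRGKANIS, V. and ZADIK, I. (2018). Orthogonal machine learning: power and limitations. In *Proceedings of the 35th International Conference on Machine Learning*.

ROCKE, D. M. (1996). Robustness properties of S-estimators of multivariate location and shape in high dimension. *Ann. Statist.* **24** 1327–1345.

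ROUSSEEUW, P. J. and LEROY, A. M. (1987). *Robust Regression and Outlier Detection*. Wiley, New York.

SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, RI.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.
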